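# Beyond Additive Slack: Individual Fairness in Multi-Class Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to post-process a multi-class classifier so that it is individually fair to people outside the training set. Known guarantees either restrict the classifier to a class of bounded complexity or pay exponentially in the dimension. They also add a slack to the fairness inequality. We remove both limitations. For any similarity metric on any space, $\widetilde O(\log C/(\alpha\varepsilon^2))$ unlabeled samples give a $C$-class classifier that satisfies the Lipschitz inequality of Dwork et al., with no slack, on all but an $\alpha$ fraction of pairs. Its loss exceeds that of the best fair classifier by at most $\varepsilon$, and group-fairness constraints can be imposed at the same time. For $C\ge\varepsilon^{-4}$ we prove a lower bound that matches up to powers of $\log(1/\alpha)$. With polynomially many samples, the method also removes the slack from ratio-based individual fairness and from envy-freeness.

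## 1 Introduction

Models that assign grades, diagnoses or job offers choose among many outcomes. They are often trained before anyone has decided what fairness requires. Alghamdi et al. [AHJ+22] showed how to repair such a model by projecting its scores onto the classifiers that satisfy given group-fairness constraints. Their method works from samples because finitely many constraints give finitely many multipliers to estimate. They left open whether the formulation can accommodate individual fairness.

Individual fairness [DHP+12] asks that the scores of two people $x,x'$ differ by at most their distance $d(x,x')$. On a known finite population, the projection is a convex program. Two obstacles appear when new individuals arrive.

First, the class of all Lipschitz classifiers is too large to learn on a general metric space [GKK17, ALMW26]. With three classes, a solution that is fair on the sample need not even have a fair extension. If three people at mutual distance $1$ receive three different classes with certainty, no score is available for a person at distance $1/2$ from each.

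Second, existing generalization bounds certify only the weakened inequality with $d(x,x')+\gamma$ on the right, and their sample size diverges as $\gamma\to0$ [RY18]. The slack dominates when $d(x,x')\ll\gamma$, that is, for the most similar people.

We overcome both obstacles. To score a new individual, we solve a regularized projection on the sample together with that individual. The regularizer acts on difference quotients to a few *landmarks*, so score differences become stable relative to distance. However, two new individuals are scored by different programs, and the two solutions can be offset by far more than the individuals' distance. Our main step removes this offset without either individual seeing the other. Each measures how much it moved the landmarks, and undoes that movement at the finest resolution at which the movement is smooth.

Our contributions are as follows.

1. We give slack-free, dimension-free guarantees for three individual-level criteria, jointly with group constraints and against the unrestricted optimum (Theorem 1).
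2. We deduce that the definition of [DHP+12] can be met on *every* pair of a fresh cohort whose members are scored separately (Corollary 1).
3. We reduce slack-free fair learning of any hypothesis class to agnostic learning of that class (Corollary 2).
4. We prove a nearly matching lower bound, which holds even if slack is allowed (Theorem 2).

| Method | Competes with | New pairs | Slack | Sample size depends on |
|---|---|---|---|---|
| [DHP+12] | all fair classifiers | no | none | n/a |
| [RY18] (binary) | a fixed class | yes | additive | Rademacher complexity |
| [BDNP19], mixtures | a fixed class | yes | additive | Natarajan dimension |
| [BDNP19], nearest neighbor | all fair classifiers | yes | additive | exponential of dimension |
| Theorem 1 | all fair classifiers | yes | none | no dimension |

**Table 1.** Guarantees for individual-level fairness. The rows for [BDNP19] concern envy-freeness.

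**Related work.** Model projection was introduced in [AAW+20] and made practical in [AHJ+22]. A general post-processing framework for group criteria is given in [XZ24].

The closest works to ours are [RY18] and [BDNP19], and we adopt their practice of measuring fairness on random pairs. The first shows that fairness on all pairs can be computationally intractable. The second shows that extending an *arbitrary* envy-free solution from a sample requires exponentially many samples. That bound does not apply when the learner chooses the solution. Other post-processing methods enforce metric fairness on average over sets of pairs [KRR18], or smooth scores over a graph [PMSY21].

We borrow several tools:

- The stability argument adapts the Pythagorean inequality of information projection [Csi75] and the stability of regularized minimization [BE02].
- Prediction on the sample together with the test point goes back to [HLW94]. Averaging over prefixes, analyzed by a forward and a reverse martingale, is from [ACSZ23].
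- The landmark structure is the distance oracle of Thorup and Zwick [TZ05].

To our knowledge, using this structure to synchronize separately computed projections is new.

**Notation.** We write $\Delta_C$ for the probability simplex on $[C]$, where $C\ge2$. The vectors $e_c$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the $\ell_1$ norm. All functions are measurable. The variables $X,X'$ are independent draws from an unknown distribution $P$ on $\mathcal X$, independent of the training data. Constants in $O(\cdot)$ are absolute, and $\widetilde O$ hides logarithms of $1/\alpha$ and $1/\varepsilon$.

## 2 Problem formulation and preliminaries

**Individual-fairness constraints.** A classifier is a map $h:\mathcal X\to\Delta_C$. Fix one criterion from Table 2. The first two are from [DHP+12] and use a pseudometric $d$. The third is from [BDNP19] and uses utility vectors $u_x\in[0,1]^C$. Envy is unaffected by shifting or rescaling a person's utilities, so we assume that either $u_x=0$, or $u_x$ has minimum $0$ and maximum $1$.

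| Criterion | Condition on the scores $q,q'$ of $x,x'$ | $\bar d(x,x')$ | $A_xq$ |
|---|---|---|---|
| Total variation | $\frac12\lVert q-q'\rVert\le d(x,x')$ | $\min(d,1)$ | $q$ |
| Ratio | $e^{-d(x,x')}q'_c\le q_c\le e^{d(x,x')}q'_c$ for all $c$ | $\min(d,1)$ | $q$ |
| Envy-freeness | $u_x\cdot q\ge u_x\cdot q'$ and $u_{x'}\cdot q'\ge u_{x'}\cdot q$ | $\lVert u_x-u_{x'}\rVert_\infty$ | $u_x\cdot q$ |

**Table 2.** The criteria, each with an auxiliary pseudometric $\bar d\le1$ and linear maps $A_x$.

Each condition is closed and convex in $(q,q')$, holds when $q=q'$, and implies
$$\|A_xq-A_{x'}q'\|\le2\bar d(x,x').\tag{1}$$
For the ratio criterion, use $\sum_c(q_c-q'_c)_+\le1-e^{-d}$. For envy-freeness, use $u_x\cdot q-u_{x'}\cdot q'\le(u_x-u_{x'})\cdot q$ and symmetry.

Let $\mathrm{unf}(h)$ be the probability that $(h(X),h(X'))$ fails the condition.

**Loss and group-fairness constraints.** We are given functions $g_0,\dots,g_K$ on $\mathcal X\times\Delta_C$, and set $\mu_k(h)=\mathbb E\,g_k(X,h(X))$. The loss is $g_0$. Examples are the distance $\frac12\|q-h^{\rm base}(x)\|$ to a base classifier and the predicted error $1-h^{\rm base}(x)\cdot q$. The group constraints of [AHJ+22] correspond, after scaling, to $g_k(x,q)=(G(x)q)_k$.

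**Goal.** We want to approach
$$\mathrm{OPT}=\inf\{\mu_0(h):\ \mathrm{unf}(h)=0,\ \ \mu_k(h)\le0\text{ for }k\in[K]\},\tag{2}$$
where $h$ ranges over all classifiers.

**Assumption 1.** Each $g_k$ takes values in $[-1,1]$ and is convex and $1$-Lipschitz in $q$. Problem (2) is feasible.

**Remark 1.** Smooth $f$-divergences, such as KL and cross-entropy, are covered when $h^{\rm base}$ is bounded away from zero, as in [AHJ+22]. Take $g_0$ to be a rescaling of $D_f((1-\varepsilon)q+\varepsilon\mathbf 1/C\,\|\,h^{\rm base}(x))$, and apply the same mixing to the output. Mixing preserves all three criteria and changes each group constraint by at most $2\varepsilon$. By convexity, it raises the optimal divergence by at most $\varepsilon\sup_xD_f(\mathbf 1/C\,\|\,h^{\rm base}(x))$. The rescaling factor enters the sample size.

## 3 A finite-sample projection

Fix integers $L,M\ge1$ and a target loss $b_0$. Put $b_k=0$ for $k\ge1$, and
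$$\Lambda=L+1,\qquad \ell=\ln(eC),\qquad D=35\ell\Lambda^2,\qquad \beta=\sqrt{M\ln((K+2)D)}.$$

**Landmarks.** Adjoin to $\mathcal X$ a root $o$ at $\bar d$-distance $1$ from every other point. Let $z_1=o$, and draw $z_2,\dots,z_{2^L}$ independently from $P$. Set $Z_j=\{z_1,\dots,z_{2^j}\}$ and $Z=Z_L$, counting landmarks with multiplicity.

Let $r_j(y)$ be the $\bar d$-distance from $y$ to $Z_j$, and let $a_j(y)$ be the landmark of smallest index attaining it. The *bunch* of $y$ is
$$B(y)=\{o\}\cup\bigcup_{j=1}^L\{z\in Z_j:\bar d(y,z)<r_{j-1}(y)\}.$$
Let $B^+(y)$ consist of its members at positive distance from $y$. Finally, let $\pi_j(x)=P\{x':\bar d(x,x')<r_j(x)\}$. The first two parts of the next lemma are essentially from [TZ05].

**Lemma 1.**

(a) If $y$ is a fixed point or one of the $z_i$, then $\mathbb E|B^+(y)|\le\Lambda$.

(b) For all $y,y'$ and $0\le j\le L$, some $w\in B(y)\cap B(y')\cap Z_j$ lies within $r_j(y)+\Lambda\bar d(y,y')$ of both $y$ and $y'$.

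(c) For fixed $x$, with probability at least $1-2^{-L}$, we have $\pi_j(x)\le4\Lambda2^{-j}$ for all $j$.

*Proof.* See Appendix A.1. ∎

**The program.** Let $T=(x_1,\dots,x_n)$ be a list of individuals. An assignment $h$ on $T\cup Z$ is *admissible* if $h(o)=0$, all other values lie in $\Delta_C$, and every pair not involving $o$ satisfies the criterion. We set $A_o=0$.

With $p=1+1/\ell$ and $\phi(v)=e^2\ell\|v\|_p^2$, define
$$R(y;h)=\phi(h(y))+\sum_{w\in B^+(y)}\phi\!\left(\frac{A_yh(y)-A_wh(w)}{\bar d(y,w)}\right),\qquad R_Z(h)=\sum_{j=1}^L2^{-j}\sum_{z\in Z_j}R(z;h).$$
Write $\hat\mu_{k,T}(h)=\frac1n\sum_ig_k(x_i,h(x_i))$. Let $H_T$ minimize, over admissible assignments,
$$\Phi_T(h)=R_Z(h)+\frac1n\sum_{i=1}^nR(x_i;h)+\frac1{K+1}\sum_{k=0}^K\exp\!\Big(\beta(\hat\mu_{k,T}(h)-b_k)-\frac{\beta^2}n\Big).\tag{3}$$
The admissible set is nonempty, compact and convex, and $\Phi_T$ is continuous and strictly convex. Hence $H_T$ is unique and does not depend on the order of $T$.

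Let $X_1,X_2,\dots$ be further independent samples, and let $S_n=(X_1,\dots,X_n)$. For a list $T$ of zero, one or two new individuals, define on $T\cup Z$
$$F_T=\frac1M\sum_{n=M}^{2M-1}H_{(S_n,T)}.$$
This assignment is admissible, by convexity.

Define the *energies* $\mathcal E(y;v)$ and $\mathcal E_Z(v)$ by the formulas for $R(y;v)$ and $R_Z(v)$, with $\|\cdot\|^2$ in place of $\phi$.

**Lemma 2.** If Assumption 1 holds and $b_0>\mathrm{OPT}$, then $\mathbb E\,\Phi_{S_n}(H_{S_n})\le D$ for every $n\ge1$, and
$$\mathbb E\,\mathcal E_Z(F_X-F_\emptyset)\le\frac DM,\qquad \mathbb E\,\mathcal E(X;F_{X,X'}-F_X)\le\frac DM.$$

*Proof.* See Appendix A.2. ∎

## 4 Synchronized projection and theoretical guarantees

Lemma 2 places the scores $F_X(X)$ and $F_{X'}(X')$ close to a fair pair, but the error is additive. Algorithm 1 converts it into an error proportional to $\bar d(X,X')$.

> **Algorithm 1: synchronized projection.**
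> **Input:** an individual $x$ and parameters $\tau,\theta\in(0,1)$.
>
> 1. Compute $f(x)=F_x(x)$ and the *drift* $\omega_x(z)=A_z(F_x(z)-F_\emptyset(z))$ for $z\in Z$.
> 2. Let $j(x)$ be the largest $j$ such that $\omega_x$ is $\tau$-Lipschitz on $(Z_j,\bar d)$. Level $0$ always qualifies.
> 3. Set $s(x)=A_xf(x)-\omega_x(a_{j(x)}(x))$.
> 4. For the first two criteria, set $\tilde h(x)=s(x)$. For envy-freeness, define $\tilde h(x)$ by (11).
>
> **Output:** $\hat h(x)=\Pi\big((1-\theta)\tilde h(x)+\theta\mathbf 1/C\big)$, where $\Pi$ is Euclidean projection onto $\Delta_C$.

The adaptive level in step 2 is what makes the dependence on $\alpha$ nearly linear. Up to logarithms, an individual fails the test at level $j$ with probability at most $2^j/(\tau^2M)$. That failure affects only its nearest $2^{-j}$ fraction of the population. The two factors of $2^j$ cancel.

**Proposition 1.** Suppose Assumption 1 holds and $b_0>\mathrm{OPT}$.

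(a) For every $x$, we have $\|s(x)-A_xf(x)\|\le\tau$.

(b) Except with probability $10\Lambda2^{-L}+66\Lambda^3D/(\tau^2M)$ over the data and $X,X'$, there are scores $q,q'$ satisfying the criterion for $X,X'$ such that
$$\|f(X)-q\|\le\tau,\qquad \|f(X')-q'\|\le\tau,$$
$$\big\|(s(X)-s(X'))-(A_Xq-A_{X'}q')\big\|\le7\Lambda\tau\,\bar d(X,X').\tag{4}$$

(c) We have $\mathbb E\max_{0\le k\le K}(\mu_k(f)-b_k)_+\le5\sqrt{\ln((K+2)D)/M}$.

*Proof.* See Appendix A.3. ∎

**Sample-complexity guarantees.** The last steps of the algorithm absorb the relative error in (4). Choosing $b_0$ on held-out data gives our main result.

**Theorem 1.** Suppose Assumption 1 holds, and let $\alpha,\varepsilon,\delta\in(0,1/2)$. Put $\kappa=1$ for total variation, $\kappa=C$ for the ratio criterion, and $\kappa=40C^2\lceil400C/\alpha\rceil$ for envy-freeness. From
$$N=O\!\left(\Big(\frac{\kappa^2\log C\,\log^7(1/\alpha)}{\alpha}+\log\frac{K+2}{\varepsilon}\Big)\frac{\log(1/\delta)}{\varepsilon^2}\right)$$
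unlabeled samples, one can construct $\hat h$ such that, with probability at least $1-\delta$,
$$\mathrm{unf}(\hat h)\le\alpha,\qquad \mu_0(\hat h)\le\mathrm{OPT}+\varepsilon,\qquad \mu_k(\hat h)\le\varepsilon\quad(k\in[K]).$$
A prediction solves at most $N$ independent convex programs with $O(NC)$ variables each. It evaluates $d$, $u$ and the $g_k$ only on the sample and the query.

*Proof.* See Appendices A.4–A.5. ∎

Taking $\alpha=\delta/n^2$ and a union bound over pairs gives the following.

**Corollary 1.** With sample size polynomial in $n,C,1/\varepsilon,1/\delta$ and $\log(K+2)$, the following holds with probability at least $1-2\delta$. The loss and group guarantees of Theorem 1 are met, and every pair among $n$ fresh individuals satisfies the criterion exactly.

**Accuracy of the base classifier.** Let $Y$ be the true label and let $\eta=\mathbb E\|h^{\rm base}(X)-P_{Y|X}\|$. For every classifier, the predicted error and the true error differ by at most $\eta/2$. So, with predicted error as the loss, Theorem 1 gives true error at most $\varepsilon+\eta$ above that of any classifier feasible in (2). The bound on $\mathrm{unf}$ does not depend on $\eta$.

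An accurate base classifier can also be replaced by a learner. An *agnostic learner* for a class $\mathcal H$ receives samples of a pair $(X,r)$ with $r\in[-1,1]^C$. With any prescribed confidence, it returns a classifier $h$, not necessarily in $\mathcal H$, such that $\mathbb E[r\cdot h(X)]\ge\sup_{h'\in\mathcal H}\mathbb E[r\cdot h'(X)]-\varepsilon$.

**Corollary 2.** Using $O(\log C/\varepsilon^2)$ calls to such a learner and to Theorem 1, and polynomially many additional labeled samples, one can construct $\hat h$ with the following property. With probability at least $1-\delta$, it meets the fairness guarantees of Theorem 1, and its error is at most $4\varepsilon$ above that of every $h^\star\in\mathcal H$ feasible in (2).

*Proof.* See Appendix A.6. ∎

## 5 A nearly matching lower bound

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $0<\alpha,\varepsilon\le c_0$ and $C\ge\varepsilon^{-4}$. There are a finite metric space and a linear loss with values in $[0,1]$, with $K=0$, such that any algorithm that achieves
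$$\mu_0(h)\le\mathrm{OPT}+\varepsilon,\qquad \Pr\Big\{\tfrac12\|h(X)-h(X')\|>d(X,X')+\varepsilon\Big\}\le\alpha$$
with probability at least $1/2$ for every $P$ needs at least $c_0\ln C/(\alpha\varepsilon^2)$ samples. Here $\mathrm{OPT}$ refers to the total variation criterion.

*Proof.* See Appendix A.7. ∎

In this regime, with constant $\delta$, Theorem 1 is therefore optimal up to the factor $\log^7(1/\alpha)$. Reducing the slack from $\varepsilon$ to zero costs at most that factor.

## 6 Final remarks and limitations

Individual fairness can be added to model projection without a hypothesis class, a bound on the dimension, or a slack. Some exceptional fraction $\alpha$ of pairs is unavoidable, by Theorem 2.

We do not know the optimal rate for a fixed number of classes. We also do not claim that the powers of $C$ and $1/\alpha$ for the ratio and envy criteria are optimal. The metric, utilities and group constraints are taken as given, and errors in them pass to the output. Finally, Algorithm 1 is far more expensive per prediction than the multiplicative correction of [AHJ+22], and we have not tested it experimentally.

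## Appendix A: Proofs of theoretical results

### A.1 Proof of Lemma 1: landmarks

(a) Fix $y$. Level $j\ge1$ adds $2^{j-1}$ landmarks. By exchangeability, each of them is strictly closer to $y$ than all $2^{j-1}-1$ random landmarks in $Z_{j-1}$ with probability at most $2^{-(j-1)}$. So each level contributes at most $1$ in expectation, and the root contributes $1$.

For $y=z_i$, condition on $z_i$. The same argument applies to the other landmarks, up to and including the level at which $z_i$ appears. Later levels contribute nothing, since then $r_{j-1}(z_i)=0$.

(b) By induction, $a_i(y)\in B(y)$ for all $i$: either $r_i(y)<r_{i-1}(y)$, or $a_i(y)=a_{i-1}(y)$.

Set $y_j=y$ and $y_{j-1}=y'$, and continue alternating down to $y_{-1}$. Let $i\le j$ be the largest index with $a_i(y_i)\in B(y_{i-1})$. The index $0$ qualifies. For $i<l\le j$, the landmark $a_l(y_l)$ lies in $Z_l\setminus B(y_{l-1})$, so
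$$r_{l-1}(y_{l-1})\le\bar d(y_{l-1},a_l(y_l))\le r_l(y_l)+\bar d(y,y').$$
Thus $w=a_i(y_i)$ lies in both bunches and is within $r_j(y)+j\bar d(y,y')$ of $y_i$. One more triangle inequality finishes the proof.

(c) Let $W(r)=P\{x':\bar d(x,x')<r\}$. For $z\sim P$ and $t\in[0,1]$, we have $\Pr\{W(\bar d(x,z))>t\}\le1-t$. Therefore
$$\Pr\{\pi_j(x)>t\}\le(1-t)^{2^j-1}.$$
Take $t=4\Lambda2^{-j}$. If $t\ge1$, there is nothing to prove. Otherwise $j\ge1$, and the bound is at most $e^{-2\Lambda}$. Finally, $Le^{-2\Lambda}\le2^{-L}$. ∎

### A.2 Proof of Lemma 2: stability

**Strong convexity.** For $1<p\le2$ and $t\in[0,1]$, the uniform convexity inequality of [BCL94] gives
$$\|tv+(1-t)w\|_p^2\le t\|v\|_p^2+(1-t)\|w\|_p^2-(p-1)t(1-t)\|v-w\|_p^2.$$
Our choice of $p$ gives $\|v\|_p\le\|v\|\le e\|v\|_p$. So the convexity gap of $\phi$ is at least $t(1-t)\|v-w\|^2$. Compare $H_T$ with $th+(1-t)H_T$ and let $t\downarrow0$. For every admissible $h$, this gives
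$$\Phi_T(h)\ge\Phi_T(H_T)+\mathcal E_Z(h-H_T)+\frac1n\sum_{i=1}^n\mathcal E(x_i;h-H_T).\tag{5}$$

**The optimal value is bounded.** Choose $h^\star$ feasible in (2) with $\mu_0(h^\star)\le b_0$. Almost surely it is admissible on $S_n\cup Z$.

By (1), each quotient in $R$ has norm at most $2$. This also holds when $w=o$. Hence $R(y;h^\star)\le e^2\ell(1+4|B^+(y)|)$. By Lemma 1(a), the first two terms of (3) have total expectation at most $e^2\ell\Lambda(1+4\Lambda)$.

By Hoeffding's lemma, the last term has expectation at most $\exp(\beta^2/(2n)-\beta^2/n)\le1$. Since $\Lambda\ge2$, we obtain
$$0\le\varphi_n:=\mathbb E\,\Phi_{S_n}(H_{S_n})\le D.$$

**Deleting a point does not increase the objective on average.** Let $T$ have length $n+1$, with $n\ge1$, and let $h$ be admissible. Write $T-i$ for $T$ without its $i$-th entry. We claim that
$$\frac1{n+1}\sum_i\Phi_{T-i}(h)\le\Phi_T(h).\tag{6}$$
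The regularizers average exactly. For uniform $i$, the difference $\hat\mu_{k,T-i}(h)-\hat\mu_{k,T}(h)$ has mean zero and lies in an interval of length $2/n$. By Hoeffding's lemma, its moment generating function at $\beta$ is at most
$$\exp\Big(\frac{\beta^2}{2n^2}\Big)\le\exp\Big(\frac{\beta^2}n-\frac{\beta^2}{n+1}\Big).$$
This proves (6).

**Telescoping.** Put $v_n=H_{S_{n+1}}-H_{S_n}$ on $S_n\cup Z$. Exchangeability and (6) give $\mathbb E\,\Phi_{S_n}(H_{S_{n+1}})\le\varphi_{n+1}$. By (5) and exchangeability,
$$\mathbb E\big[\mathcal E_Z(v_n)+\mathcal E(X_n;v_n)\big]\le\varphi_{n+1}-\varphi_n.$$
These nonnegative quantities therefore sum to at most $D$.

The variable $\mathcal E_Z(H_{(S_n,X)}-H_{S_n})$ has the law of $\mathcal E_Z(v_n)$. The variable $\mathcal E(X;H_{(S_n,X,X')}-H_{(S_n,X)})$ has the law of $\mathcal E(X_{n+1};v_{n+1})$. Average over $M\le n<2M$ and use the convexity of the energies. ∎

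### A.3 Proof of Proposition 1: synchronization

**Part (a).** The drift $\omega_x$ vanishes at $o$ and is $\tau$-Lipschitz on $Z_{j(x)}$. All distances are at most $1$.

**Part (b): good pairs.** Let $v$ be a difference of admissible assignments. Then
$$\|A_yv(y)-A_wv(w)\|\le\bar d(y,w)\sqrt{\mathcal E(y;v)}\qquad(w\in B(y)).\tag{7}$$
When $\bar d(y,w)=0$, the left side vanishes by (1).

Write $\bar d=\bar d(x,x')$. Call the pair *good* if
$$r_{j(x)}(x)\le\bar d,\qquad \mathcal E(x;F_{x,x'}-F_x)\le\tau^2,$$
and the same two inequalities hold with $x$ and $x'$ exchanged.

For a good pair, take $q=F_{x,x'}(x)$ and $q'=F_{x,x'}(x')$. These scores satisfy the criterion. The first term of the energy gives $\|f(x)-q\|\le\tau$ and $\|f(x')-q'\|\le\tau$.

By symmetry, assume $j(x)\le j(x')$. Lemma 1(b) provides $w\in B(x)\cap B(x')\cap Z_{j(x)}$ within $(\Lambda+1)\bar d$ of both points. Set
$$\zeta=A_w(F_{x,x'}(w)-F_\emptyset(w)),\qquad v=F_{x,x'}-F_x,\qquad a=a_{j(x)}(x).$$
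Then $\zeta=A_wv(w)+\omega_x(w)$, and so
$$s(x)-A_xq+\zeta=\big(A_wv(w)-A_xv(x)\big)+\big(\omega_x(w)-\omega_x(a)\big).$$
By (7), the first bracket has norm at most $(\Lambda+1)\tau\bar d$. The landmarks $a$ and $w$ lie in $Z_{j(x)}$ and are within $(\Lambda+2)\bar d$ of each other. So the second bracket has norm at most $(\Lambda+2)\tau\bar d$.

Since $w\in Z_{j(x)}\subseteq Z_{j(x')}$, the same bounds hold for $x'$, *with the same* $\zeta$. Subtracting gives (4), because $4\Lambda+6\le7\Lambda$.

**Part (b): most pairs are good.** For $z,z'\in Z_j$ we have $r_j(z)=0$. Lemma 1(b) then gives a common member of their bunches within $\Lambda\bar d(z,z')$ of both. Apply (7) twice, and use $\mathcal E(z;v)\le2^j\mathcal E_Z(v)$ for $z\in Z_j$ and $j\ge1$. This yields
$$\|\omega_x(z)-\omega_x(z')\|\le2\Lambda\,\bar d(z,z')\sqrt{2^j\mathcal E_Z(F_x-F_\emptyset)}.$$
If $j(x)<L$, the Lipschitz test fails at level $j(x)+1$. In all cases, therefore,
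$$2^{-j(x)}\le2^{-L}+8\Lambda^2\tau^{-2}\mathcal E_Z(F_x-F_\emptyset).$$

The level $j(X)$ does not depend on $X'$. Lemmas 1(c) and 2 now give
$$\Pr\{r_{j(X)}(X)>\bar d(X,X')\}=\mathbb E\,\pi_{j(X)}(X)\le2^{-L}+4\Lambda\,\mathbb E\,2^{-j(X)}\le5\Lambda2^{-L}+\frac{32\Lambda^3D}{\tau^2M}.$$
By Lemma 2 and Markov's inequality, each energy condition fails with probability at most $D/(\tau^2M)$. Adding the four failure probabilities proves (b).

**Part (c).** We follow the two-martingale argument of [ACSZ23]. Define
$$P_{k,n}=\int g_k\big(x,H_{(S_n,x)}(x)\big)\,dP(x),$$
$$O_{k,n}=g_k\big(X_{n+1},H_{S_{n+1}}(X_{n+1})\big),\qquad Q_{k,n}=\hat\mu_{k,S_{n+1}}(H_{S_{n+1}}).$$
By convexity,
$$\mu_k(f)-b_k\le\frac1M\sum_{n=M}^{2M-1}\big[(P_{k,n}-O_{k,n})+(O_{k,n}-Q_{k,n})+(Q_{k,n}-b_k)\big].$$

Given $Z$, the terms $P_{k,n}-O_{k,n}$ are martingale differences in increasing $n$.

Let $\mathcal G_n$ be generated by $Z$, the unordered multiset $S_n$, and $X_{n+1},X_{n+2},\dots$. These $\sigma$-fields decrease with $n$. The term $O_{k,n}-Q_{k,n}$ is $\mathcal G_n$-measurable, and by exchangeability it has mean zero given $\mathcal G_{n+1}$. So these terms are martingale differences in decreasing $n$.

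In both sequences, each increment lies conditionally in an interval of length $2$. By the Azuma–Hoeffding bound on the moment generating function, each sequence contributes at most $\sqrt{2\ln(K+2)/M}$ to the expected maximal positive part.

For the last term, Lemma 2 gives $\sum_k\mathbb E\,e^{\beta(Q_{k,n}-b_k)}\le(K+1)De^{\beta^2/M}$. By Jensen's inequality,
$$\mathbb E\max_k(Q_{k,n}-b_k)_+\le\frac{\ln((K+2)D)}\beta+\frac\beta M=2\sqrt{\frac{\ln((K+2)D)}M}.$$
Since $2+2\sqrt2<5$, part (c) follows. ∎

### A.4 Absorbing the relative error

**Lemma 3.** Let $\tau=\theta/(8\Lambda\kappa)$, with $\kappa$ as in Theorem 1. Then $\|\hat h(x)-f(x)\|\le3\theta$ for every $x$. Whenever the conclusion of Proposition 1(b) holds, $(\hat h(X),\hat h(X'))$ satisfies the criterion. For envy-freeness, this uses $O(C/\alpha)$ more samples and excludes a further event of probability at most $\alpha/100$.

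*Proof.* We first show that $\Pi$ does not increase $\ell_1$ distances between vectors whose entries sum to one. Write $\Pi y=(y-t\mathbf 1)_+$ and $\Pi y'=(y'-t'\mathbf 1)_+$, and assume $t\ge t'$. Then $\Pi y-\Pi y'\le(y-y')_+$ in each entry. Both $\Pi y-\Pi y'$ and $y-y'$ sum to zero, so
$$\|\Pi y-\Pi y'\|=2\|(\Pi y-\Pi y')_+\|\le2\|(y-y')_+\|=\|y-y'\|.$$

In all three cases, $\tilde h(x)$ sums to one and $\|\tilde h(x)-f(x)\|\le\theta$. For the first two criteria, this follows from Proposition 1(a) and the fact that the drift sums to zero. For envy-freeness it is checked below. Hence $\|\hat h(x)-f(x)\|\le3\theta$.

Now fix $x,x',q,q'$ as in Proposition 1(b), and write $d,\bar d$ for the two distances between $x$ and $x'$.

**Total variation.** By (1) and (4),
$$\|\hat h(x)-\hat h(x')\|\le(1-\theta)(2+\theta)\bar d\le2d.$$

**Ratio.** Here $\theta/C=8\Lambda\tau$, and every entry of $s$ is at least $-\tau$. So the argument of $\Pi$ already lies in $\Delta_C$. Since $\|s(x')-q'\|\le2\tau$ and $\Lambda\ge2$,
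$$\hat h_c(x')\ge(1-\theta)q'_c+7\Lambda\tau.$$
Using (4) and $\bar d\le e^d-1$, we obtain
$$\hat h_c(x)-\hat h_c(x')\le(1-\theta)(e^d-1)q'_c+7\Lambda\tau\bar d\le(e^d-1)\hat h_c(x').$$
The other inequality follows by symmetry.

**Envy-freeness.** We use the description of incentive constraints by a potential and its subgradients [Roc87]. Since $u_x\cdot q\ge u_x\cdot q'$, Proposition 1(b) gives
$$s(x)-s(x')\ge(u_x-u_{x'})\cdot f(x')-8\Lambda\tau\bar d.\tag{8}$$
We cancel the last term by adding a second potential whose margin is *linear* in the distance.

Draw $m$ more individuals, where $m+1=\lceil400C/\alpha\rceil$. Fix a class $c$. Let $0=t_0<\dots<t_r=1$ list the distinct values among $0$, $1$ and these individuals' utilities for $c$. Thus $r\le m+1$.

Let $V_c(0)=0$, and let $V_c'$ interpolate linearly between the values $V_c'(t_i)=i/(m+1)$. Assign to each $t\in[0,1]$ one cell $[t_i,t_{i+1}]$ containing it, and put
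$$\gamma_c(t)=\frac{V_c'(t)}2+\frac{2i+1}{4(m+1)}.$$
Both $V_c$ and $\gamma_c$ take values in $[0,1]$.

The function $V_c$ is convex, and quadratic on each cell. So a chord from $t$ to a point $t'\ge t_{i+1}$ has slope at least
$$\tfrac12\big(V_c'(t)+V_c'(t_{i+1})\big)=\gamma_c(t)+\frac1{4(m+1)}.$$
Likewise, a chord from $t$ to a point $t'\le t_i$ has slope at most $\gamma_c(t)-\frac1{4(m+1)}$. Therefore
$$V_c(t')-V_c(t)\ge\gamma_c(t)(t'-t)+\frac{|t'-t|}{4(m+1)},\tag{9}$$
unless $t'\ne t$ lies in the interior of the cell of $t$.

Take $t=u_{X',c}$ and $t'=u_{X,c}$. In the exceptional case, $t'$ is strictly the closest value to $t$ on its side, among $m+1$ independent and identically distributed values. This has probability at most $2/(m+1)$. So (9) holds for all classes and both orders of the pair, except with probability $4C/(m+1)\le\alpha/100$.

Put $\sigma=\theta/(10C)$, so that $8\Lambda\tau=\sigma/(4C(m+1))$. Define
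$$U(x)=s(x)+\frac\sigma C\sum_cV_c(u_{x,c}),\qquad \Gamma(x)=f(x)+\frac\sigma C\sum_c\gamma_c(u_{x,c})e_c.$$
Add to (8) the inequalities (9), each multiplied by $\sigma/C$. This gives
$$U(x)\ge U(x')+(u_x-u_{x'})\cdot\Gamma(x').\tag{10}$$

Let $c^+(x)$ and $c^-(x)$ be classes of largest and smallest utility for $x$. Set
$$\lambda(x)=U(x)-u_x\cdot\Gamma(x)+2\sigma,\qquad \nu(x)=\|\Gamma(x)\|-1+\lambda(x),$$
$$\tilde h(x)=\Gamma(x)+\lambda(x)e_{c^+(x)}-\nu(x)e_{c^-(x)}.\tag{11}$$

Proposition 1(a) and $\tau\le\sigma$ give $\lambda\in[0,4\sigma]$ and $\nu\in[0,5\sigma]$. So $\tilde h(x)$ sums to one, has entries at least $-5\sigma$, and lies within $10\sigma\le\theta$ of $f(x)$. Since $\theta/C=10\sigma$, the argument of $\Pi$ again lies in $\Delta_C$.

If $u_x=0$, then $x$ envies nobody. Otherwise, (10) gives
$$u_x\cdot\tilde h(x')\le u_x\cdot\Gamma(x')+\lambda(x')\le U(x)+2\sigma=u_x\cdot\tilde h(x).$$
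Mixing with $\mathbf 1/C$ preserves this inequality. The same argument applies with $x$ and $x'$ exchanged. ∎

### A.5 Proof of Theorem 1

Take $\theta=\varepsilon/200$ and $\tau=\theta/(8\Lambda\kappa)$. Let $L$ be the least positive integer with $10\Lambda2^{-L}\le\alpha/100$. Then $\Lambda=O(\log(1/\alpha))$ and $2^L=O(\Lambda/\alpha)$. Let $M$ be the least integer with
$$\frac{66\Lambda^3D}{\tau^2M}\le\frac\alpha{100},\qquad 5\sqrt{\frac{\ln((K+2)D)}M}\le\frac\varepsilon{200}.$$
Thus $M=O\big((\kappa^2\Lambda^7\log C/\alpha+\log(K+2))/\varepsilon^2\big)$.

Suppose $b_0>\mathrm{OPT}$. Proposition 1 and Lemma 3 give
$$\mathbb E\,\mathrm{unf}(\hat h)\le\frac{3\alpha}{100},\qquad \mathbb E\max_k(\mu_k(\hat h)-b_k)_+\le\frac\varepsilon{50}.$$
By Markov's inequality, with probability at least $1/2$ these two random quantities are at most $\alpha/4$ and $\varepsilon/4$, respectively.

Build one candidate for each $b_0\in\frac\varepsilon4\mathbb Z\cap[-1,2]$, all from the same data. Repeat on $\lceil\log_2(2/\delta)\rceil$ independent data sets. Some grid value lies in $(\mathrm{OPT},\mathrm{OPT}+\varepsilon/4]$. So, with probability at least $1-\delta/2$, one of the $J=O(\log(1/\delta)/\varepsilon)$ candidates satisfies
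$$\mathrm{unf}\le\alpha/4,\qquad \mu_0\le\mathrm{OPT}+\varepsilon/2,\qquad \mu_k\le\varepsilon/4\quad(k\in[K]).\tag{12}$$

Draw $O(\log(J/\delta)/\alpha)$ fresh pairs and $O(\log(J(K+1)/\delta)/\varepsilon^2)$ fresh points. By the Chernoff and Hoeffding bounds, the following hold for all candidates with probability at least $1-\delta/2$:

- Every $\mu_k$ is estimated within $\varepsilon/4$.
- The empirical violation rate is at most $\alpha/2$ if $\mathrm{unf}\le\alpha/4$, and exceeds $\alpha/2$ if $\mathrm{unf}>\alpha$.

Keep the candidates whose empirical violation rate is at most $\alpha/2$ and whose estimates of $\mu_1,\dots,\mu_K$ are at most $\varepsilon/2$. A candidate satisfying (12) is kept. Return the kept candidate of least estimated loss. It has all three claimed properties, and the total sample size is as stated. ∎

### A.6 Proof of Corollary 2

We use the boosting argument behind multiaccuracy and outcome indistinguishability [HKRR18, GHK+23]. Start from $p_1\equiv\mathbf 1/C$. In round $t$, use fresh samples to do the following.

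1. Obtain $\hat h_t$ from Theorem 1 with loss $1-p_t(x)\cdot q$.
2. Obtain $h_t$ from the learner with $r=e_Y-p_t(X)$.
3. With $v_t=h_t-\hat h_t$, estimate $\xi_t=\mathbb E[r\cdot v_t(X)]$ within $\varepsilon/2$.

If the estimate is at most $3\varepsilon/2$, return $\hat h_t$. Otherwise, set $p_{t+1,c}(x)\propto p_{t,c}(x)e^{\varepsilon v_{t,c}(x)}$.

An update occurs only if $\xi_t>\varepsilon$. By Hoeffding's lemma, it lowers $\mathbb E[-\ln p_{t,Y}(X)]$ by at least $\varepsilon\xi_t-\varepsilon^2/2>\varepsilon^2/2$. This nonnegative quantity starts at $\ln C$, so there are at most $2\ln C/\varepsilon^2$ updates. We divide the failure probability $\delta$ equally among all steps.

At termination, $\xi_t\le2\varepsilon$. For feasible $h^\star\in\mathcal H$, therefore,
$$\mathbb E[e_Y\cdot\hat h_t]=\mathbb E[p_t\cdot\hat h_t]+\mathbb E[r\cdot\hat h_t]\ge\big(\mathbb E[p_t\cdot h^\star]-\varepsilon\big)+\big(\mathbb E[r\cdot h^\star]-3\varepsilon\big).$$
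The right side is the accuracy of $h^\star$ minus $4\varepsilon$. ∎

### A.7 Proof of Theorem 2

**Construction.** Let $m=\lfloor1/(65\alpha)\rfloor$, $k=\lfloor(300\varepsilon)^{-2}\rfloor$ and $\rho=1/(4\sqrt k)$. Then $\rho\ge75\varepsilon$ and $k\le\sqrt C$. By taking $c_0$ small, we may assume that $m,k,C$ exceed any fixed constant.

The space has $m$ blocks, and points in different blocks are at distance $1$. Each block has a hub and one spoke for every $\xi\in\{\pm1\}^C$. A spoke is at distance $1/2-\rho$ from its hub and $1-2\rho$ from the other spokes in its block. Hubs have zero loss. The spoke $\xi$ has loss $(1-\xi\cdot q)/2$, which is the mass that $q$ places on the negative coordinates of $\xi$.

For a $k$-set $I\subseteq[C]$, let $Q_I$ be uniform on
$$E_I=\Big\{\xi:\sum_{c\in I}\xi_c\ge\sqrt k/2\Big\}.$$
Apply the Paley–Zygmund inequality to the square of this sum. By symmetry, $E_I$ has uniform measure $p_0\ge3/32>1/12$.

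Choose $k$-sets $I_1,\dots,I_m$ independently and uniformly. The distribution $P$ picks a uniform block $i$. It returns the hub with probability $1/2$, and otherwise a spoke drawn from $Q_{I_i}$.

We have $\mathrm{OPT}=0$. To see this, give hub $i$ the uniform distribution on $I_i$. Give each spoke in $E_{I_i}$ that distribution conditioned on the spoke's positive coordinates. Conditioning moves mass at most $1/2-\rho$, and the constraints between spokes follow from the triangle inequality.

**A score vector fits few hidden sets.** Say that $w\in\Delta_C$ *fits* $I$ if $Q_I\{w\cdot\xi>0\}\ge3/4$. We count the fitted sets by a near-orthogonality argument, as in [Szö09].

In $L^2$ of the uniform measure on the cube, consider the unit vectors
$$\psi_I=(1_{E_I}-1_{-E_I})/\sqrt{2p_0}.$$
Each has mean zero and is a symmetric function of the coordinates in $I$. Let $W_j$ be its Fourier weight at level $j$, so that $\sum_{j\ge1}W_j=1$. As in [DKS01],
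$$\langle\psi_I,\psi_{I'}\rangle=\sum_{j=1}^kW_j\frac{\binom{|I\cap I'|}j}{\binom kj}\le\frac{|I\cap I'|}k.$$

The function $\chi(\xi)=\operatorname{sign}(w\cdot\xi)$ is odd and has norm at most $1$. If $w$ fits $I$, then
$$\langle\chi,\psi_I\rangle=\sqrt{2p_0}\;\mathbb E_{Q_I}\chi\ge1/\sqrt{24}.$$
Suppose $w$ fits $r$ sets whose pairwise intersections have size at most $k/48$. The Cauchy–Schwarz inequality gives $r^2/24\le r+r^2/48$, so $r\le48$.

Take a maximal such family. Every fitted set meets one of its members in more than $k/48$ points. Hence the probability that $w$ fits a uniform $k$-set is at most
$$48\cdot2^k(k/C)^{k/48}\le C^{-k/200}.\tag{13}$$

**Few samples leave most hubs unfitted.** Fix a block $i$, and condition on the other hidden sets. Replace $Q_{I_i}$ by the uniform measure to obtain a reference distribution that does not depend on $I_i$. The KL divergence from $P$ to this reference is $\ln(1/p_0)/(2m)$. So $N$ samples carry at most $N\ln12/(2m)$ nats of information about $I_i$.

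We use the following form of Fano's inequality [DW13]. If every fixed output succeeds with prior probability at most $\pi$, then an estimator with mutual information $\mathcal I$ succeeds with probability at most $(\mathcal I+\ln2)/\ln(1/\pi)$.

Suppose $N\le10^{-4}mk\ln C$. By (13), the score returned at hub $i$ fits $I_i$ with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$, at least half of the hubs are unfitted.

**Unfitted hubs force loss or unfairness.** On this event, consider the spokes $\xi$ whose hub has a score $w$ with $w\cdot\xi\le0$. They have total mass at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$.

For each such spoke, $w$ places mass at least $1/2$ on the negative coordinates. So either the spoke has loss at least $\rho-\varepsilon\ge\rho/2$, or its total variation distance from $w$ exceeds $1/2-\rho+\varepsilon$. One of these alternatives holds on mass at least $1/32$.

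In the first case, $\mu_0(h)\ge\rho/64>\varepsilon$. In the second, each hub has mass $1/(2m)$, so the violation probability is at least $1/(64m)>\alpha$.

The algorithm therefore fails with probability at least $4/5$ for some $P$. Since $mk\ln C=\Omega(\ln C/(\alpha\varepsilon^2))$, the theorem follows. ∎
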